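\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\vep}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pb}{\overline{\Phi}}

\begin{document}

\title{\bf The Inclusion Principle Without the Number of Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sampling scheme obeys Chen's inclusion principle if it stops only when a confidence interval lies inside the interval to be reported. If each confidence limit has error probability $\alpha$, the principle bounds each one-sided error of an $s$-stage scheme by $s\alpha$. We ask whether the factor $s$ is real. For binomial and Poisson parameters with an absolute, relative or mixed margin, it is not. With exact confidence limits, $s$ can be replaced by $2$ for all $\alpha$ below an absolute constant, uniformly in the parameter, the margins and the stopping rule. The constant $2$ is best possible. With Chernoff limits, $s$ can be replaced by $1$ for every $\alpha$. This proves the conjectured soundness of an adaptive rule from statistical model checking. By contrast, the factor must grow with $s$ for bounded-width intervals and for Student-type schemes for a normal mean.
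\end{abstract}

\section{Introduction}

A basic task of statistical inference is to estimate a probability $p$ to a prescribed precision with confidence $1-\delta$. The number of samples needed depends on $p$, so it is natural to sample in stages. X.~Chen \cite{Chen08} organized such procedures around the \emph{inclusion principle}. At each stage one computes confidence limits with one-sided error $\alpha=\zeta\delta$, where $\zeta$ is the coverage tuning parameter. Sampling may stop only if both limits lie within the prescribed margin around the sample mean. Bonferroni's inequality then bounds each one-sided error of an $s$-stage scheme by $s\alpha$ \cite[Theorem 2]{Chen08}.

The loss in this bound has been handled mainly in two ways. The first is to tune $\zeta$ numerically, separately for each margin and each set of stages \cite{Chen08,ChenChen,Frey}. This gives efficient schemes, and it is supported by limit theorems as the margin shrinks or as $\zeta\to0$ \cite{ChenChen}. It does not tell how large the true loss can be. The second is to widen the limits until they cover $p$ at all times simultaneously. The resulting thresholds contain $\ln s$ \cite{Chen12} or an iterated logarithm of the sample size \cite{GK}. Some such term is unavoidable on this route: by the law of the iterated logarithm, limits of a fixed level miss $p$ at some time with probability one.

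We ask for the true worst-case factor, over all parameter values, margins and schemes that obey the principle. The answer is as follows.
\begin{description}
\item[(I):] For the exact Clopper--Pearson limits, the factor is $2$ for every $\alpha$ below an absolute constant $\alpha_0$. Infinitely many stages therefore cost no more than Bonferroni's inequality charges for two. This is our main result. The proof does not give a numerical value of $\alpha_0$.
\item[(II):] For Chernoff limits the factor is $1$, for every $\alpha$ and for all bounded variables with a constant conditional mean.
\item[(III):] Both bounds carry over to Poisson parameters.
\item[(IV):] No such bound holds for two other schemes of \cite{Chen08}. The worst-case factor is at least $s-1$ for bounded-width intervals, and at least of order $\sqrt s$ for a normal mean with unknown variance.
\end{description}

Section 2 contains the two general inequalities, and Sections 3 and 4 apply them. Sections 5 and 6 give the negative results, and Section 7 concludes. All proofs are collected in the appendices.

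We write $\Pb$ for the upper tail of the standard normal distribution and define $\mathcal Z_\alpha$ by $\Pb(\mathcal Z_\alpha)=\alpha$. For a binomial variable with parameters $n$ and $u$, let $F(k;n,u)$ and $G(k;n,u)$ be the probabilities of being at most $k$ and at least $k$. Let
\[
D(x,u)=x\ln\frac xu+(1-x)\ln\frac{1-x}{1-u},
\]
with $0\ln 0=0$ and $D(x,x)=0$. We set $F=0$ for $u>1$, $G=0$ for $u<0$, and $D=\infty$ for $u\notin[0,1]$. The notation $a\sim b$ means $a=(1+o(1))b$.

\section{General Theory}

\subsection{Inclusion Conditions}

Let $X_1,X_2,\dots$ take values in $[0,1]$ and have mean $p\in(0,1)$. Put $K_n=X_1+\dots+X_n$ and $\ph_n=K_n/n$. Fix margins $\vep_a\ge0$ and $\vep_r\in[0,1)$, not both zero, and define
\[
\LL(x)=\min\Big\{x-\vep_a,\ \frac{x}{1+\vep_r}\Big\},\qquad
\UU(x)=\max\Big\{x+\vep_a,\ \frac{x}{1-\vep_r}\Big\}.
\]
Then $\LL(x)<p<\UU(x)$ if and only if $|x-p|<\max\{\vep_a,\vep_rp\}$. The absolute and relative criteria are the cases $\vep_r=0$ and $\vep_a=0$.

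Let $0<\alpha<1$. We say that \emph{Chernoff inclusion} holds at time $n$ if
\[
nD(\ph_n,\UU(\ph_n))\ge\ln\frac1\alpha,\qquad nD(\ph_n,\LL(\ph_n))\ge\ln\frac1\alpha .
\]
For Bernoulli samples, we say that \emph{exact inclusion} holds at time $n$ if
\[
F(K_n;n,\UU(\ph_n))\le\alpha,\qquad G(K_n;n,\LL(\ph_n))\le\alpha .
\]
This says that the Clopper--Pearson interval lies in $[\LL(\ph_n),\UU(\ph_n)]$. These are the conditions of Corollary 1 and Theorem 2 of \cite{Chen08}, respectively. For either notion, define
\begin{align*}
E^-&=\{\text{for some $n\ge1$, inclusion holds and }\UU(\ph_n)\le p\},\\
E^+&=\{\text{for some $n\ge1$, inclusion holds and }\LL(\ph_n)\ge p\}.
\end{align*}
If a scheme stops only when inclusion holds, its two one-sided error events lie in $E^-$ and $E^+$. This is so however many stages it has and however they are chosen.

\subsection{Inclusion of Chernoff Limits}

\begin{theorem}\label{T1}
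Suppose that $0\le X_n\le1$ and $\EE[X_n\mid X_1,\dots,X_{n-1}]=p$ for all $n$. For Chernoff inclusion,
\[
\Pr\{E^-\}\le\alpha,\qquad \Pr\{E^+\}\le\alpha .
\]
\end{theorem}

The short proof is in Appendix \ref{AppT1}. Equality holds for $E^-$ when the samples are i.i.d.\ Bernoulli, $\vep_r=0$, $p=\vep_a$ and $\alpha=(1-p)^n$ for an integer $n$.

The proof applies Ville's inequality \cite{Ville} to a likelihood ratio. That device is classical; see \cite{Shin} for a recent treatment, and \cite{Franzen} for the use of probability ratio tests in fixed-width estimation. The observation made here is that one likelihood ratio detects all errors on a given side.

\subsection{Inclusion of Exact Limits}

\begin{theorem}\label{T2}
Let the samples be i.i.d.\ Bernoulli, and consider exact inclusion.

(I) There is an absolute constant $\alpha_0>0$ such that
\[
\Pr\{E^-\}\le2\alpha,\qquad \Pr\{E^+\}\le2\alpha
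\]
for all $\alpha<\alpha_0$, all $p\in(0,1)$ and all margins $\vep_a,\vep_r$.

(II) For every $\alpha<\frac12$, both probabilities are at most $\exp(-\mathcal Z_\alpha^2/2)$.

(III) Fix $\alpha<\frac12$ and $p$, and let $\vep_r=0$ and $\vep_a\to0$. There are schemes with finitely many stages, stopping only when exact inclusion holds, whose estimate $\ph$ satisfies
\[
\liminf\,\Pr\{\ph\le p-\vep_a\}\ge2\alpha .
\]
\end{theorem}

The proof occupies Appendix \ref{AppT2}. The schemes in (III) may continue after inclusion first holds, as the general form of the principle permits.

The factor $2$ is that of the reflection principle, and it appears in the Gaussian limit. The difficulty in (I) is uniformity. When $p$ is small, a path can reach inclusion early because its estimated variance is too low. This is an additional source of error, and the Gaussian limit leaves no room for it. We show that it is always outweighed by a saving in the reflected term.

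\section{Estimation of Binomial Parameters and Bounded-Variable Means}

Adding the two one-sided bounds gives values of $\zeta$ that need no tuning.

\begin{corollary}\label{C1}
Let a scheme stop almost surely, and only at a time of inclusion with $\alpha=\zeta\delta$. Its estimate satisfies
\[
\Pr\{|\ph-p|<\vep_a\ \text{or}\ |\ph-p|<\vep_rp\}\ge1-\delta\qquad\text{for all }p\in(0,1)
\]
in each of the following cases:

(i) the samples are as in Theorem \ref{T1}, Chernoff inclusion is used, and $\zeta=\frac12$;

(ii) the samples are i.i.d.\ Bernoulli, exact inclusion is used, $\zeta=\frac14$, and $\delta<4\alpha_0$.
\end{corollary}

A closed-form special case is Stopping Rule (iii) of \cite[Section 4.1.1]{Chen08}.

\begin{corollary}\label{C2}
Let the samples be as in Theorem \ref{T1}, and let $0<\vep<\frac12$. Stop at the first $n\ge1$ with
\[
n\ \ge\ \frac{2\ln(2/\delta)}{\vep^2}\left[\frac14-\Big(\Big|\ph_n-\frac12\Big|-\frac{2\vep}3\Big)^2\right].
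\]
Then $\Pr\{|\ph-p|<\vep\}\ge1-\delta$ for all $p\in(0,1)$.
\end{corollary}

The derivation is in Appendix \ref{AppT1}. J.~Chen \cite{JChen} studied this rule for Bernoulli samples and obtained partial guarantees. Budde et al.\ \cite{Budde} confirmed it numerically in examples and list its soundness as conjectured but unproved. Corollary \ref{C2} settles the conjecture.

\section{Estimation of Poisson Parameters}

Let the samples be i.i.d.\ Poisson with mean $\lambda>0$. Define the inclusion conditions and $E^\pm$ as before, with $\lambda$ in place of $p$. Now $F$ and $G$ are the tails of the Poisson distribution with mean $nu$, and $D(x,u)=u-x+x\ln(x/u)$. For $u<0$ we set $G=0$ and $D=\infty$.

\begin{theorem}\label{T3}
For all $\lambda$ and all margins, $\Pr\{E^\pm\}\le\alpha$ for Chernoff inclusion. If $\alpha<\alpha_0$, then $\Pr\{E^\pm\}\le2\alpha$ for exact inclusion.
\end{theorem}

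Appendix \ref{AppT3} contains the proof. The Poisson schemes of \cite{Chen08} for a purely absolute or relative margin have infinitely many stages and eventually halve the level at each stage. Theorem \ref{T3} shows that a constant level suffices.

\section{Bounded-Width Confidence Intervals}

A closely related scheme of \cite{Chen08} stops at the first stage at which the Clopper--Pearson interval has width at most $2\vep$, and reports that interval. It is known to undercover unless it is tuned \cite{Budde}. For this scheme Bonferroni's bound is essentially sharp.

\begin{theorem}\label{T4}
Fix $s\ge2$ and $0<\vep<\frac12$, and let $p=2\vep$. There are $s$ sample sizes, depending on $\alpha$, such that the scheme surely stops by the last stage and
\[
\liminf_{\alpha\to0}\ \frac1\alpha\Pr\{\text{the reported upper limit is at most }p\}\ \ge\ (s-1)(1-2\vep).
\]
\end{theorem}

This is proved in Appendix \ref{AppT4}. Thus it matters in Theorem \ref{T2} that the margin is measured from the sample mean.

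\section{Estimation of a Normal Mean}

For normal samples with unknown mean $\mu$ and variance $\sigma^2$, the scheme of \cite{Chen08} stops at the first stage $\ell\le s$ with $n_\ell\vep^2\ge(\widehat\sigma_\ell\,t_{n_\ell-1,\alpha})^2$. Here $\widehat\sigma_\ell^2$ is the sample variance and $t_{n,\alpha}$ is the upper $\alpha$ point of Student's distribution. If there is no such stage, one further stage is taken. The estimate $\widehat\mu$ is the final sample mean. Starr \cite{Starr} found numerically that rules of this type lose little coverage at conventional levels. Relative to $\alpha$, however, the loss is unbounded.

\begin{theorem}\label{T5}
Let $n_\ell=2\ell+1$ for $\ell=1,\dots,s$, and let $\sigma=\vep$. Then
\[
\liminf_{\alpha\to0}\frac{\Pr\{\widehat\mu\le\mu-\vep\}}{\alpha}\ \ge\ \sum_{\ell=1}^s\frac{2(2\ell+1)^\ell\,\Pb(\sqrt{2\ell+1})}{(2\ell-1)!!}.
\]
The sum is asymptotic to $\sqrt{2s/\pi}$ as $s\to\infty$.
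\end{theorem}

The calculation is in Appendix \ref{AppT5}.

\section{Conclusion}

For binomial and Poisson estimation with a prescribed margin, the cost of the inclusion principle does not grow with the number of stages. The factor is $1$ for Chernoff limits and $2$ for exact limits. We expect the bound $2\alpha$ to hold for every $\alpha$, but we have proved it only below an unspecified absolute threshold. At a given numerical level, the explicit guarantees are those of Theorem \ref{T1} and statement (II) of Theorem \ref{T2}.

\appendix

\section{Preliminary Results}

\subsection{Two Classical Results}

\emph{Ville's inequality} \cite{Ville}: a nonnegative right-continuous supermartingale started at $1$ reaches $1/\alpha$ with probability at most $\alpha$.

\emph{The ballot theorem} \cite{Takacs}: let $Y(v)$, $0\le v\le T$, have stationary independent increments and nondecreasing step paths, with $Y(0)=0$. Then
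\[
\Pr\{Y(v)\le v\text{ for all }v\le T\mid Y(T)\}=(1-Y(T)/T)^+ .
\]

\subsection{Reduction to a Linear Margin}\label{AppRed}

Given $0\le x_0<p<1$, write
\[
q=1-p,\qquad y_0=1-x_0,\qquad \eta=1-q/y_0,\qquad U(x)=x+\eta(1-x),
\]
so that $U(x_0)=p$. Consider the events
\begin{align}
&\{\text{for some } n:\ \ph_n\le x_0,\ \ nD(\ph_n,U(\ph_n))\ge\ln(1/\alpha)\},\label{can1}\\
&\{\text{for some } n:\ \ph_n\le x_0,\ \ F(K_n;n,U(\ph_n))\le\alpha\}.\label{can2}
\end{align}

\begin{lemma}\label{Lred}
It suffices to prove the upper bounds of Theorems \ref{T1} and \ref{T2} for the events \eqref{can1} and \eqref{can2}, respectively, with $0<x_0<p<1$.
\end{lemma}

\begin{proof}
For $E^-$, take $x_0=p-\max\{\vep_a,\vep_rp\}$. The event is empty if $x_0<0$. Otherwise $\UU(x)\le p$ exactly when $x\le x_0$. Since $\UU(x)-x$ is nondecreasing, such $x$ satisfy $\UU(x)\le x+p-x_0\le U(x)$. Replacing $\UU$ by $U$ increases $D$ and decreases $F$.

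For $E^+$, take $x_1=p+\max\{\vep_a,\vep_rp\}$ and assume $x_1\le1$. Then $\LL(x)\ge p$ exactly when $x\ge x_1$. Since $\LL(x)/x$ is nondecreasing, such $x$ satisfy $\LL(x)\ge xp/x_1$. Replacing $X_i$ by $1-X_i$ gives the required form, with $1-p$ and $1-x_1$ in place of $p$ and $x_0$.

If $x_0=0$, both events say that $K_n=0$ for the least $n$ with $q^n\le\alpha$. This has probability at most $\alpha$.
\end{proof}

\subsection{Beta Tails on the Likelihood Scale}

For real $k,m>0$, put $n=k+m$, $x=k/n$, $y=m/n$ and
\[
\psi(u)=nD(x,u),\qquad \nu(k,m)=\frac{\Gamma(k+m)}{\Gamma(k+1)\Gamma(m)}\,x^ky^m .
\]
For $a>0$, let $u_a'<x<u_a$ be the roots of $\psi(u)=a$. Put $t_a=1-x/u_a$ and $t_a'=x/u_a'-1$; both are positive and increasing in $a$. Let $V$ have the beta distribution with parameters $k+1$ and $m$, and define
\[
H(k,m,a)=\Pr\{V>u_a\},\qquad H(0,m,a)=e^{-a}.
\]
For integers $k\ge0$, $m\ge1$ and $x<u<1$, the beta formula for binomial tails reads
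\begin{equation}\label{FH}
F(k;k+m,u)=H(k,m,\psi(u)).
\end{equation}
In the variable $t=1-x/u$ we have $d\psi/dt=kt/((1-t)(y-t))$. Hence
\begin{equation}\label{J}
\psi=\frac ky\,t^2J(t),\qquad J(t)=\int_0^1\frac{v\,dv}{(1-tv)(1-tv/y)},
\end{equation}
where $J$ is increasing on $(-\infty,y)$.

Comparisons of tails on this scale go back to \cite{AD}; see also \cite{Har}. For integer arguments, the lower bound in (ii) below is due to Zubkov and Serov \cite{ZS}.

\begin{lemma}\label{Lbeta}
(i) The function $e^aH(k,m,a)$ is nonincreasing in $a$.

(ii) $H(k,m,a)$ is nonincreasing in $k\ge0$ and in $m>0$, and $H(k,m,a)\ge\Pb(\sqrt{2a})$.

(iii) For $k>0$, $\ \nu(k,m)e^{-a}\le t_a\,H(k,m,a)\sqrt{1+1/a}$.

(iv) For $k>0$, $\ \Pr\{V<u_a'\}\le(t_a/t_a')\,H(k,m,a)$ and $t_a/t_a'\le1-t_a$.
\end{lemma}

\begin{proof}
The density of $V$ is $n\nu e^{-\psi(u)}/(1-u)$, and $\psi'(u)=n(u-x)/(u(1-u))$. Therefore $R=\mathrm{sgn}(V-x)\,\psi(V)$ has density
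\[
\frac{n\nu\,e^{-|r|}}{|n-k/u|},\qquad r\ne0,
\]
where $u=u(r;k,m)$ is the value of $V$ corresponding to $R=r$. In particular,
\begin{equation}\label{tails}
H(k,m,a)=\nu\int_a^\infty\frac{e^{-r}}{t_r}\,dr,\qquad
\Pr\{V<u_a'\}=\nu\int_a^\infty\frac{e^{-r}}{t_r'}\,dr .
\end{equation}
Since $t_r$ increases, (i) follows. Letting $a\downarrow0$ in (i) gives $H\le e^{-a}$, which is the comparison with $k=0$ in (ii).

For $k>0$, differentiate at fixed $r$. We have $\partial_ku=\ln(u/x)/\psi'(u)$ and $\partial_mu=\ln((1-u)/y)/\psi'(u)$. These give
\begin{align*}
-\partial_k\ln\Big|n-\frac ku\Big|&=\frac{1-u}n\int_0^1\frac{v\,dv}{x+v(u-x)},\\
-\partial_m\ln\Big|n-\frac ku\Big|&=-\frac1n-\frac xn\int_0^1\frac{(1-v)\,dv}{y-v(u-x)} .
\end{align*}
Both right sides decrease in $u$, hence in $r$. Thus $R$ decreases in the likelihood ratio order, and so stochastically, as $k$ or $m$ increases. By the asymptotic normality of the beta distribution, $H(j,j,a)\to\Pb(\sqrt{2a})$ as $j\to\infty$. This proves (ii).

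By \eqref{J}, $t_r\le t_a\sqrt{r/a}$ for $r\ge a$. Insert this in \eqref{tails} and use Jensen's inequality $\int_0^\infty e^{-v}(1+v/a)^{-1/2}dv\ge(1+1/a)^{-1/2}$ to obtain (iii).

Again by \eqref{J}, $(t_r/t_r')^2=J(-t_r')/J(t_r)$ decreases in $r$. With \eqref{tails}, this gives the first part of (iv). Finally, the substitution $z=v/(1-v)$ shows that
\[
\int_0^{t/(1-t)}\frac{z\,dz}{(1+z)(y+z)}=\int_0^t\frac{v\,dv}{(1-v)(y+xv)}\le\int_0^t\frac{v\,dv}{(1-v)(y-v)} .
\]
The two ends are the values of $\psi/k$ at $-t/(1-t)$ and at $t$. Hence $t_a'\ge t_a/(1-t_a)$.
\end{proof}

\section{Proofs of Theorem \ref{T1} and Corollary \ref{C2}}\label{AppT1}

In the notation of Appendix \ref{AppRed}, let $\Lambda_n=(x_0/p)^{K_n}(y_0/q)^{n-K_n}$. For $X\in[0,1]$,
\[
(x_0/p)^X(y_0/q)^{1-X}\le Xx_0/p+(1-X)y_0/q,
\]
so $\Lambda_n$ is a nonnegative supermartingale started at $1$. The ratio $U(x)/x$ decreases in $x$, and $(1-x)/(1-U(x))=y_0/q$. Hence, when $x=\ph_n\le x_0$,
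\begin{equation}\label{key}
nD(x,U(x))=-nx\ln\frac{U(x)}x+n(1-x)\ln\frac{y_0}q\ \le\ \ln\Lambda_n .
\end{equation}
On the event \eqref{can1}, therefore, $\Lambda_n\ge1/\alpha$ for some $n$. Ville's inequality proves Theorem \ref{T1}.

For the corollary, put $Q(u)=u(1-u)$. Since $1/Q$ is convex, for $u=x\pm\vep\in(0,1)$ we have
\[
D(x,u)=\vep^2\int_0^1\frac{v\,dv}{Q(x\pm v\vep)}\ \ge\ \frac{\vep^2}{2Q(x\pm2\vep/3)} .
\]
This is the inequality of Massart used in \cite{Chen08}. Also $Q(x\pm2\vep/3)\le\frac14-(|x-\frac12|-\frac{2\vep}3)^2$. So the stopping condition implies Chernoff inclusion with $\alpha=\delta/2$. \qed

\section{Proof of Theorem \ref{T2}}\label{AppT2}

\subsection{Proof of Statements (II) and (III)}

By \eqref{FH} and Lemma \ref{Lbeta}(ii), the condition in \eqref{can2} implies $nD(\ph_n,U(\ph_n))\ge\mathcal Z_\alpha^2/2$. Statement (II) now follows from Appendix \ref{AppT1}.

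For (III), we use the Brownian limit familiar from last-exit problems \cite{HF}. Write $\vep=\vep_a$, fix $\mathcal Z_\alpha^2<a<b$, and consider the times $n=tpq/\vep^2$ with $a\le t\le b$. Stop at the first such $n$ at which inclusion holds and $\ph_n\le p-\vep$. If there is none, stop at a later fixed time exceeding $\ln(1/\alpha)/(2\vep^2)$, where Hoeffding's inequality guarantees inclusion.

By Donsker's theorem, $\vep(K_n-np)/(pq)$ converges to a Brownian motion $W_t$. In particular $\ph_n\to p$ in probability, uniformly over the range. By the Berry--Esseen theorem, both tails in the inclusion condition are then at most $\Pb(\sqrt a)+o(1)<\alpha$. Thus inclusion holds throughout the range with probability tending to one. The lower limit of the error probability is therefore at least
\[
\Pr\{W_t<-t\text{ for some }t\in[a,b]\}.
\]
Let $a\downarrow\mathcal Z_\alpha^2$ and $b\uparrow\infty$. By time inversion and reflection, this probability tends to $2\alpha$. A diagonal choice of $a$ and $b$ gives (III).

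\subsection{The Error Region}

We now bound the probability of \eqref{can2}, for $\alpha<\frac12$. Put
\[
\theta=\frac p{x_0},\qquad \kappa=1-\frac1\theta,\qquad \rho=\frac{x_0}{y_0},\qquad \xi=-\ln(1-\eta),\qquad \tau=\frac\kappa{y_0}=\frac\eta p .
\]
Then $\eta=\rho(\theta-1)$, $\ p=(\rho+\eta)/(1+\rho)$ and $\max\{\kappa,\eta\}\le\tau<1$.

We measure time by the number of failures. For $u\in(0,1)$, let $P_u$ be the law of the negative binomial L\'evy process $K(m)$, $m\ge0$, for which
\[
P_u\{K(m)=k\}=\frac{\Gamma(k+m)}{k!\,\Gamma(m)}\,u^k(1-u)^m .
\]
Up to time $m$, the likelihood ratio $dP_v/dP_u$ is $(v/u)^{K(m)}((1-v)/(1-u))^m$. At integer times, $K(m)$ is the number of successes before the $m$-th failure. With $V$ as in Lemma \ref{Lbeta}, $P_u\{K(m)\le k\}=\Pr\{V>u\}$ for all real $m>0$.

At a point $(k,m)$, with $x=k/(k+m)$, define $\Delta(k,m)=\psi(U(x))$. Then $\Delta(k,m)=m\,h(k/m)$, where $h(0)=\xi$ and
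\begin{equation}\label{h}
h(z)=\xi-z\ln\Big(1+\frac\eta z\Big)=\int_0^\eta\frac{v(1+z)\,dv}{(1-v)(z+v)},\qquad -h'(z)=\int_0^\eta\frac{v\,dv}{(z+v)^2}.
\end{equation}
The function $\Delta$ is convex, decreasing in $k$ and increasing in $m$. Let $\gamma=h(\rho)=\xi-\rho\ln\theta$.

Let $\mathscr S$ be the set of integer points with $m\ge1$, $0\le k\le\rho m$ and $H(k,m,\Delta(k,m))\le\alpha$. By \eqref{FH}, the event \eqref{can2} is contained in
\[
E=\{K(m)\le k\text{ for some }(k,m)\in\mathscr S\}.
\]

\begin{lemma}\label{Lconv}
Let $0\le k\le\rho m$ with $m>0$, and write $\Delta=\Delta(k,m)$.

(i) $\psi(p)\ge\Delta+\kappa(\rho m-k)$.

(ii) If $x\le x_1\le x_0$, then $\psi(p)-\psi(U(x_1))\ge(\Delta/\xi)\ln((1-x_1)/y_0)$.

(iii) $\tau\xi/2\le\gamma\le\tau\xi$.
\end{lemma}

\begin{proof}
As a function of $-\ln(1-u)$, $\psi$ is convex with derivative $n(1-x/u)$. At $u=U(x)$ this derivative is $b=\eta m/U(x)$. Therefore
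\[
\Delta\le b\xi,\qquad \psi(p)-\psi(U(x_1))\ge b\ln\frac{1-x_1}{y_0}.
\]
This gives (ii). For (i), take $x_1=x$ and use $U(x)\le p$ and $m\ln(y/y_0)\ge m(1-y_0/y)=y_0(\rho m-k)$. For (iii), use \eqref{h}, the bounds $v/p\le v(1+\rho)/(\rho+v)\le\eta/p$, and $\int_0^\eta v(1-v)^{-1}dv\ge\eta\xi/2$.
\end{proof}

\paragraph{The corner.}
The function $g(m)=H(\rho m,m,\gamma m)$ is continuous. By Lemma \ref{Lbeta}, it decreases to $0$ from a limit of at least $\frac12$. Define $m_*$ by $g(m_*)=\alpha$, and put
\[
k_*=\rho m_*,\quad L=\gamma m_*,\quad k_0=\lfloor k_*\rfloor,\quad \varphi=k_*-k_0,\quad k_1=k_0+1,\quad \overline m=k_1/\rho .
\]
Lemma \ref{Lbeta}(ii) gives $\Pb(\sqrt{2L})\le\alpha$. Hence, uniformly as $\alpha\to0$,
\begin{equation}\label{Linf}
L\to\infty,\qquad e^{-L}=O(\alpha\sqrt L).
\end{equation}
Let $p'<x_0$ solve $D(x_0,p')=D(x_0,p)$, and put
\[
\kappa'=x_0/p'-1,\qquad B=\kappa/\kappa',\qquad c=p'/p=(1-\kappa)/(1+\kappa').
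\]
At each point $(\rho m,m)$, with $a=\gamma m$, we have $t_a=\kappa$ and $t_a'=\kappa'$. Lemma \ref{Lbeta} and \eqref{J}, with $y=y_0$, give
\begin{equation}\label{B}
\kappa+B\le1,\qquad B^2=\frac{J(-\kappa')}{J(\kappa)},\qquad \nu(k_*,m_*)e^{-L}\le\kappa\alpha\sqrt{1+1/L}.
\end{equation}

\paragraph{Beyond the corner.}
The likelihood ratio $dP_{p'}/dP_p$ equals $c^{K(m)-\rho m}$. By Ville's inequality, given the path up to time $m$, the probability under $P_p$ that $K(v)\le\rho v$ for some $v\ge m$ is at most
\begin{equation}\label{ret}
\min\{1,c^{K(m)-\rho m}\}.
\end{equation}
At $m=\overline m$, Lemma \ref{Lbeta}(i), (ii) and (iv) bound the expectation of \eqref{ret}:
\begin{equation}\label{right}
P_p\{K(\overline m)\le k_1\}+P_{p'}\{K(\overline m)>k_1\}\le(1+B)g(\overline m)\le(1+B)\,\alpha\,e^{-(1-\varphi)\gamma/\rho}.
\end{equation}
The second probability is the reflected term mentioned in Section 2.

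\paragraph{Before the corner.}
For real $k\in[0,k_*]$, define $m_k$ by $\Delta(k,m_k)=L$. This is an increasing concave function of $k$, running from $m_0=L/\xi$ to $m_*$. Put $d_k=\rho m_k-k\ge0$.

Every $(k,m)\in\mathscr S$ with $k\le k_0$ has $m\ge m_k$. This is clear if $m\ge m_*$. Otherwise Lemma \ref{Lbeta}(ii) gives
\[
H(k,m,\Delta(k,m))\le\alpha=H(k_*,m_*,L)\le H(k,m,L),
\]
so that $\Delta(k,m)\ge L$. Every other point of $\mathscr S$ has $m\ge\overline m$.

For integers $0\le k\le k_0$, let $A_k$ be the event that $k$ is the least integer with $K(m_k)\le k$. Let $A$ be the union of the $A_k$. We have shown that
\begin{equation}\label{split}
E\subseteq A\cup\{K(m)\le\rho m\text{ for some }m\ge\overline m\}.
\end{equation}
On $A_k$ we have $K(m_k)=k$, because $K$ is nondecreasing. Define $\chi(z)=-zh'(z)/h(z)$. By \eqref{h}, $0<\chi(z)\le1/(1+z)$.

\begin{lemma}\label{Lballot}
For $1\le k\le k_0$,
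\[
P_p(A_k)\le\frac{\nu(k,m_k)\,e^{-L-\kappa d_k}}{1+\chi(k/m_k)}.
\]
\end{lemma}

\begin{proof}
We compare the boundary with its tangent, as in the tangent approximation of \cite{Lerche}. Let $b=dm_k/dk$. Suppose that $A_k$ occurs and that $K(m)=j<k$. Then $m<m_j\le m_k-(k-j)b$, by concavity. Hence the process $Y(v)=b[K(m_k)-K(m_k-v)]$ satisfies $Y(v)\le v$ on $[0,m_k]$. The ballot theorem gives
\[
P_p(A_k)\le(1-kb/m_k)\,P_p\{K(m_k)=k\}.
\]
Differentiating $m_kh(k/m_k)=L$ shows that $1-kb/m_k=1/(1+\chi(k/m_k))$. Finally, $P_p\{K(m_k)=k\}=\nu(k,m_k)e^{-\psi(p)}$, and Lemma \ref{Lconv}(i) applies.
\end{proof}

Put $N=\eta m_*$ and $w=\kappa/(1+\chi(\rho))$, so that $\kappa/2\le w\le\kappa$. Call an integer $k\le k_0$ \emph{near} if $k/m_k\ge(1-N^{-1/2})\rho$, and \emph{far} otherwise.

\begin{lemma}\label{Lasym}
Consider a sequence of triples $(\alpha,p,x_0)$ along which $\alpha\to0$, $N\to\infty$ and $\theta$ is bounded. Then $k_0$ is eventually near, and the following hold.

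(i) Uniformly over near $k$,
\[
\nu(k,m_k)e^{-L}\le(1+o(1))\kappa\alpha,\qquad \rho(m_*-m_k)\sim\chi(\rho)d_k,\qquad \kappa d_k\sim w(k_*-k).
\]

(ii) $\displaystyle\sum_{k\ \mathrm{near}}P_p(A_k)\le\alpha\Big[\frac w{e^w-1}+(1-\varphi)w+o(1)\Big]$.

(iii) $\displaystyle\sum_{k\ \mathrm{far}}P_p(A_k)=o(\alpha/N)$.
\end{lemma}

\begin{proof}
Both $m_*\ge N$ and $k_*=N/(\theta-1)$ tend to infinity. Since $k_0/m_{k_0}\ge\rho(1-1/k_*)$, the index $k_0$ is eventually near.

By \eqref{h} and $\chi\le1$, we have $h(z)\sim h(\rho)$ and $h'(z)\sim h'(\rho)$ uniformly for $(1-N^{-1/2})\rho\le z\le\rho$. So for near $k$ and $z=k/m_k$, we have $m_k\sim m_*$, $k\sim k_*$ and $\chi(z)\sim\chi(\rho)$. Stirling's formula gives
\begin{equation}\label{stir}
\nu(k,m)\sim\Big(\frac m{2\pi k(k+m)}\Big)^{1/2}\qquad(k,m\to\infty).
\end{equation}
With \eqref{Linf} and \eqref{B}, this proves the first claim of (i). Since $d_k=m_k(\rho-z)$,
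\[
\rho(m_*-m_k)=\rho m_k\,\frac{h(z)-h(\rho)}{h(\rho)}\sim\chi(\rho)d_k .
\]
The identity $k_*-k=d_k+\rho(m_*-m_k)$ completes the proof of (i).

Lemma \ref{Lballot} and (i) give $P_p(A_k)\le(1+o(1))\,\alpha w\,e^{-(1+o(1))w(k_*-k)}$ for near $k$. The sum of these bounds is at most $(1+o(1))\,\alpha we^{-w\varphi}/(1-e^{-w})$. Convexity in $\varphi\in[0,1]$ yields (ii).

For (iii), define $x_1$ by $x_1/(1-x_1)=(1-N^{-1/2})\rho$, and let $p_1=U(x_1)$. Then $\ln((1-x_1)/y_0)\ge x_0N^{-1/2}$. Lemma \ref{Lconv}(iii) gives $x_0L/\xi\ge N/(2\theta)$. For far $k$, Lemma \ref{Lconv}(ii) and two changes of measure give
\[
P_p(A_k)\le e^{-\sqrt N/(2\theta)}P_{p_1}(A_k)\le e^{-\sqrt N/(2\theta)}e^{-L}P_{x_1}(A_k).
\]
The second step is \eqref{key} with $(x_1,p_1)$ in place of $(x_0,p)$. The events $A_k$ are disjoint, so the far sum is at most $e^{-\sqrt N/(2\theta)}e^{-L}$. Finally, $\kappa^2\rho(1+\rho)=\tau\eta/\theta\le\eta$. Thus \eqref{B} and \eqref{stir} give $e^{-L}=O(\alpha\sqrt N)$, and (iii) follows.
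\end{proof}

\subsection{Proof of Statement (I)}

Suppose that the statement is false. Then there is a sequence of triples $(\alpha,p,x_0)$ with $\alpha\to0$ and $P_p(E)>2\alpha$. After passing to a subsequence, one of the following four cases holds. In each case we show that $P_p(E)<2\alpha$ eventually.

\medskip\noindent\emph{Case 1: $N$ is bounded.}
Since $L\le\xi m_*=N\xi/\eta$ and $L\to\infty$, we have $\eta\to1$ and $\xi\to\infty$, and $m_*$ is bounded. Moreover,
\[
m_*-m_0=m_*\,\frac{\rho\ln\theta}\xi\le\frac N\xi\to0 .
\]
So eventually at most one integer $m<m_*+\frac12$ occurs in $\mathscr S$. Its contribution to $P_p(E)$ is at most $\alpha$, because $F(k;k+m,p)\le\alpha$ on $\mathscr S$.

If $m\ge m_*+\frac12$ and $K(m)\le\rho m$, then $dP_{x_0}/dP_p\ge e^{\gamma m}\ge e^{L+L/(2m_*)}$. By Ville's inequality and \eqref{Linf}, these times contribute $o(\alpha)$. Hence $P_p(E)\le(1+o(1))\alpha$.

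\medskip\noindent\emph{Case 2: $\theta\to\infty$.}
Here $\kappa\to1$ and $B\to0$. Since $\xi\ge\rho(\theta-1)$, we also have $\gamma/\xi\to1$ and $\gamma/\rho\to\infty$. For each $k\le k_0$, take the least $m$ with $(k,m)\in\mathscr S$, if there is one. Lemmas \ref{Lbeta}(i) and \ref{Lconv}(i) give
\[
P_p\{K(m)\le k\}\le\alpha e^{-\kappa d_k}.
\]
By concavity, $d_k\ge(d_0/k_*)(k_*-k)=(\gamma/\xi)(k_*-k)$. Summing over $k$ and adding \eqref{right}, we obtain
\[
\frac{P_p(E)}\alpha\le\frac{e^{-\varphi}}{1-e^{-1}}+e^{\varphi-1}+o(1).
\]
The main term is convex in $\varphi$ and is less than $1.96$ at $\varphi=0$ and at $\varphi=1$.

\medskip\noindent\emph{Case 3: $N\to\infty$, $\theta$ is bounded, and $\tau$ has a positive limit.}
Off $A$ we have $K(m_{k_0})>k_0$. Applying \eqref{ret} at time $m_{k_0}$ to \eqref{split} gives
\[
P_p(E)\le P_p(A)+P_{p'}\{K(m_{k_0})>k_0\}.
\]
For $j\ge k_0$, the ratio of the masses of $K(m_{k_0})$ at $j+1$ and $j$ under $P_{p'}$ is
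\[
p'\,\frac{j+m_{k_0}}{j+1}\le p'\Big(1+\frac{m_*}{k_*}\Big)=\frac1{1+\kappa'} .
\]
The mass at $k_0$ under $P_{x_0}$ is at most $\nu(k_0,m_{k_0})$. The likelihood ratio $dP_{p'}/dP_{x_0}$ equals $e^{-L}$ at $(k_*,m_*)$, so it is at most $e^{-L}(1+\kappa')^\varphi$ at $(k_0,m_{k_0})$. By Lemma \ref{Lasym}(i) and $(1+\kappa')^\varphi\le1+\varphi\kappa'$,
\[
P_{p'}\{K(m_{k_0})>k_0\}\le\nu(k_0,m_{k_0})\,e^{-L}\,\frac{1+\varphi\kappa'}{\kappa'}\le(1+o(1))\,\alpha\,(B+\varphi\kappa).
\]
Together with Lemma \ref{Lasym}(ii), (iii) and $w\le\kappa$, this yields
\[
\frac{P_p(E)}\alpha\le\frac w{e^w-1}+\kappa+B+o(1).
\]
We may assume that $\kappa$ converges. If its limit is positive, then $w/(e^w-1)$ stays bounded away from $1$, while $\kappa+B\le1$. If its limit is zero, we use $J(-\kappa')\le\frac12$ and $J(\kappa)\ge\frac12+\frac\tau3$. By \eqref{B}, $B$ then stays bounded away from $1$. In both situations the upper limit is less than $2$.

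\medskip\noindent\emph{Case 4: $N\to\infty$, $\theta$ is bounded, and $\tau\to0$.}
This is the Gaussian regime, and we must work to first order in $\tau$. Both $\kappa$ and $\eta$ tend to $0$. By Lemma \ref{Lconv}(iii), $L\le\tau\xi m_*\sim\tau N$, so $1/N=o(\tau)$. For $|t|\le2\kappa$,
\[
J(t)=\frac12+\frac t3\Big(1+\frac1{y_0}\Big)+O(\tau^2).
\]
The function $t^2J(-t)$ increases for $t>0$ and equals $\kappa^2J(\kappa)$ at $t=\kappa'$. Hence $\kappa'\sim\kappa$, and \eqref{B} gives
\begin{equation}\label{slack}
B=1-\frac23(\kappa+\tau)+o(\tau),\qquad \ln\frac1c\sim2\kappa .
\end{equation}
Let $Z=K(\overline m)-k_1$. By \eqref{split} and \eqref{ret},
\[
P_p(E)\le\EE\min\{1,c^Z\}+\EE\big[\mathbf 1_A(1-c^Z)^+\big].
\]
Now apply \eqref{right}, Lemma \ref{Lasym}(iii) and $(1-c^Z)^+\le Z^+\ln(1/c)$. We get
\begin{equation}\label{last}
P_p(E)\le(1+B)\alpha+o(\tau\alpha)+\ln\frac1c\sum_{k\ \mathrm{near}}P_p(A_k)\,\EE[Z^+\mid A_k].
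\end{equation}
Put $r_k=\rho(\overline m-m_k)$. Lemma \ref{Lasym}(i) and $\chi(\rho)\le y_0$ give $r_k\le(1+o(1))y_0d_k+1$. Given $A_k$, the variable $Z$ is distributed as $K(r_k/\rho)-r_k-d_k$. Here $K(r_k/\rho)$ has mean $r_k\theta/(1-\eta)\sim r_k$ and variance $r_k\theta/((1-\eta)q)\sim r_k/y_0$.

Suppose first that $y_0d_k\ge2$. Then $Z$ has conditional mean $-M$ with $M\sim d_k$, and conditional variance at most $(\frac32+o(1))d_k$. Since $Z^+\le(Z+M)^2/(4M)$,
\[
\EE[Z^+\mid A_k]\le\frac38+o(1).
\]
By Lemma \ref{Lasym}(ii), these events $A_k$ have total probability at most $(1+o(1))\alpha$.

Suppose next that $y_0d_k<2$. Then $\EE[Z^+\mid A_k]\le\EE K(r_k/\rho)\le3+o(1)$. By Lemma \ref{Lasym}(i), there are $O(1/y_0)$ such indices, and each has $P_p(A_k)=O(\kappa\alpha)$. They add only $O(\tau\alpha)$ to the sum in \eqref{last}.

Combining \eqref{slack} and \eqref{last}, and using $\kappa\le\tau$, we obtain
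\[
\frac{P_p(E)}\alpha\le2-\frac23(\kappa+\tau)+\frac34\kappa+o(\tau)\le2-\frac7{12}\tau+o(\tau).
\]
This is eventually less than $2$. All four cases are contradictory, so statement (I) holds. \qed

\section{Proof of Theorem \ref{T3}}\label{AppT3}

Each of $E^\pm$ is the event that $(n,K_n)$ visits a certain set of integer pairs. By monotone convergence, it suffices to bound the probability of visiting a finite subset $\mathscr T$ of that set.

Replace each Poisson sample by a sum of $M$ Bernoulli variables with mean $\lambda/M$, and replace $\vep_a$ by $\vep_a/M$. The pair $(n,k)$ becomes $(nM,k)$, and the endpoints $\LL$ and $\UU$ are divided by $M$. As $M\to\infty$, the binomial tails and the quantities $nMD$ converge to their Poisson counterparts.

Fix $\alpha'>\alpha$, with $\alpha'<\alpha_0$ in the exact case. For large $M$, every pair of $\mathscr T$ is then an error pair of the Bernoulli problem at level $\alpha'$. The probability of visiting $\mathscr T$ also converges. Apply Theorem \ref{T1} or Theorem \ref{T2}, and let $\alpha'\downarrow\alpha$. \qed

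\section{Proof of Theorem \ref{T4}}\label{AppT4}

Let $q=1-p$. For $k=0,\dots,s-2$, let $n_k$ be the least $n$ with $F(k;n,p)\le\alpha$. As $\alpha\to0$,
\[
n_k\sim\frac{\ln\alpha}{\ln q},\qquad F(k;n_k,p)\sim\binom{n_k}kp^kq^{n_k-k},\qquad F(k;n_k,p)\ge qF(k;n_k-1,p)>q\alpha .
\]
For $j<k$, the ratio $F(k;n_j,p+1/n_j)/F(j;n_j,p)$ is of order $n_j^{k-j}$ and tends to infinity. So for small $\alpha$ we have $n_j<n_k$, and the upper limit for $k$ successes in $n_j$ trials exceeds $p+1/n_j$. The corresponding lower limit is below $1/n_j$, because $G(k;n_j,1/n_j)$ has a positive limit. This interval is therefore wider than $p=2\vep$.

Use the stages $n_0,\dots,n_{s-2}$ and a larger final stage exceeding $\ln(1/\alpha)/(2\vep^2)$. Stopping at the final stage is sure, by Hoeffding's inequality. On the event $\{K_{n_0}=K_{n_k}=k\}$, the scheme continues until $n_k$. There the upper limit is at most $p=2\vep$, so the scheme stops and errs. These $s-1$ events are disjoint, and the $k$-th has probability
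\[
\binom{n_0}kp^kq^{n_k-k}\sim F(k;n_k,p)>q\alpha .
\]
Summing over $k$ proves the theorem. \qed

\section{Proof of Theorem \ref{T5}}\label{AppT5}

Let $S_\ell=2\ell\,\widehat\sigma_\ell^2/\sigma^2$ and $t_\ell=t_{2\ell,\alpha}$. By Helmert's transformation, the $S_\ell$ are partial sums of independent $\chi^2_2$ variables, and the sample mean at stage $\ell$ is independent of $S_1,\dots,S_\ell$. Since $\sigma=\vep$, the stopping condition is $S_\ell\le b_\ell$, where $b_\ell=2\ell n_\ell/t_\ell^2\to0$ as $\alpha\to0$.

We have $\Pr\{S_\ell\le v\}\le(v/2)^\ell/\ell!$, with asymptotic equality as $v\to0$. Let $Z$ be an independent standard normal variable. By dominated convergence,
\[
\alpha=\Pr\{Z>0,\ S_\ell\le2\ell Z^2/t_\ell^2\}\sim\frac{(\ell/t_\ell^2)^\ell}{\ell!}\cdot\frac{(2\ell-1)!!}2 .
\]
Hence $\Pr\{S_\ell\le b_\ell\}\sim2\alpha\,n_\ell^{\ell}/(2\ell-1)!!$. For $j<\ell$,
\[
\Pr\{S_j\le b_j,\ S_\ell\le b_\ell\}\le\Pr\{S_j\le b_j\}\,\Pr\{S_\ell-S_j\le b_\ell\}=o(\alpha).
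\]
So the probability of stopping at stage $\ell$ has the same asymptotic value. Given this stop, the error probability is $\Pb(\sqrt{n_\ell})$. Summing over $\ell$ gives the stated bound. By Stirling's formula and the normal tail estimate, the $\ell$-th term is asymptotic to $(2\pi\ell)^{-1/2}$. \qed

\end{document}
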